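\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\vt}[1]{\mathbf{#1}}
\newcommand{\pr}[1]{\mathrm{#1}}
\newcommand{\Er}{E_{\mathit{rank}}}
\newcommand{\cS}{\mathcal{S}}

\title{Propositional Knowledge in Restricted Boltzmann Machines:\\
A Proof by Counting False Literals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can reason with a logical formula if its states of lowest energy
are the models of that formula. Tran showed that every formula in strict
disjunctive normal form is represented in this way by an explicit restricted
Boltzmann machine with one hidden unit per clause. The existing proof builds
a higher-order network and then lowers its order term by term. In this paper
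we prove the same theorem in three sentences, with no intermediate network
and no lemma, by counting the false literals of each clause. The same count
shows that an implication with $n$ literals in its body needs at most $n$
hidden units, without the original variable elimination. We also prove that
$n$ hidden units are necessary.
\end{abstract}

\section{Introduction}

Neural-symbolic systems place logical knowledge inside networks that can be
trained on data. Energy-based networks suit this purpose because, like
formulas, they have no fixed inputs and outputs. Among them, restricted
Boltzmann machines (RBMs) are especially convenient, since their hidden units
are independent once the visible units are given.

The main theorem of Tran \cite[Theorem~1]{Tran17} translates any strict
disjunctive normal form into an RBM whose minimised energy is a negative
multiple of the truth value. This theorem later became the basis of Logical
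Boltzmann Machines \cite{TG21,TMG25}. Its proof in \cite{Tran17,TG21} has two
stages. The formula is first turned into a polynomial of high degree, and
each product in the polynomial is then simulated by a hidden unit.

We show that the polynomial can be left out. The energy of the RBM is a sum
in which the hidden units choose the terms, and each term is the number of
false literals in a clause minus a constant. The minimum can then be read off
at once. The theorem is obtained in full, with the same weights and the same
range of the parameter. The earlier proof is already elementary, and the gain
here comes from removing steps. The encoding itself is Tran's.

The next section recalls RBMs and the closest earlier arguments.
Section~\ref{sec:theory} proves the main theorem and its weighted version.
Section~\ref{sec:horn} treats implications, proves a matching lower bound,
and compares the proofs. Section~\ref{sec:conclusion} concludes. None of our
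proofs relies on a cited result.

\section{Background and Related Work}

An RBM has visible units $\vt{x}\in\{0,1\}^N$, hidden units
$\vt{h}\in\{0,1\}^m$, and an energy
\begin{equation}\label{eq:rbm}
E(\vt{x},\vt{h})=-\sum_{i,j}w_{ij}x_ih_j-\sum_i a_ix_i-\sum_j b_jh_j
\end{equation}
with real coefficients. We write
$\Er(\vt{x})=\min_{\vt{h}}E(\vt{x},\vt{h})$.

Pinkas \cite{Pinkas95} related propositional logic to the energy of symmetric
networks, using hidden units to remove terms of high order. In optimisation
this removal is called quadratization. The relevant tool is the identity
\begin{equation}\label{eq:fd}
-\epsilon\prod_{i=1}^{r}u_i
=\min_{h\in\{0,1\}}h\Bigl(r-\epsilon-\sum_{i=1}^{r}u_i\Bigr),
\qquad u_i\in\{0,1\},\quad 0<\epsilon\le 1.
\end{equation}
For $\epsilon=1$ it is due to Freedman and Drineas \cite{FD05}. Anthony et
al.\ give a short verification and a result covering all $\epsilon$
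\cite[Example~1.2 and Theorem~2.2]{ABCG14}. The second stage of Tran's proof
amounts to proving \eqref{eq:fd} for the literals of each clause.

The ingredients of our argument are also known. Minimising over an uncoupled
hidden unit leaves the negative part of its coefficient, a standard fact
\cite{ABCG14,Montufar18}. Rother et al.\ \cite{RKFJ09} build energies from
the deviation of an assignment from a pattern. Splitting a disjunction by its
first true literal is classical, and appears for instance in
\cite[Eq.~(6)]{BG14} and \cite[Eq.~(14)]{TG21}.

On the statistical side, Mont\'ufar, Rauh and Ay \cite{MRA11} use RBMs to
approximate mixtures of product distributions supported on disjoint faces of
the cube. Disjoint faces are the geometric form of a strict disjunctive
normal form. Their result concerns marginal distributions, whereas here the
minimised energy must be exact.

\section{Theoretical Study}\label{sec:theory}

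\subsection{Propositional Calculus and RBMs}

We identify true with $1$ and false with $0$, and let $s_\varphi(\vt{x})$ be
the truth value of a formula $\varphi$ at $\vt{x}$. A disjunctive normal form
(DNF) is a disjunction of conjunctive clauses,
\begin{equation}\label{eq:dnf}
\varphi\equiv\bigvee_j\Bigl(\bigwedge_{t\in\cS_{T_j}}\pr{x}_t\wedge
\bigwedge_{k\in\cS_{K_j}}\neg\pr{x}_k\Bigr),
\qquad T_j=|\cS_{T_j}|.
\end{equation}
The following two notions are those of \cite{Tran17}.

\begin{definition}
A DNF is \emph{strict} (an SDNF) if no assignment satisfies two of its
clauses.
\end{definition}

\begin{definition}
An RBM is \emph{equivalent} to $\varphi$ if there are constants $A>0$ and $B$
with $s_\varphi(\vt{x})=-A\Er(\vt{x})+B$ for every $\vt{x}$.
\end{definition}

\begin{theorem}[Tran]\label{thm:main}
Let \eqref{eq:dnf} be strict and let $0<\epsilon<1$. The RBM with energy
\begin{equation}\label{eq:main}
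E(\vt{x},\vt{h})=-\sum_jh_j\Bigl(\sum_{t\in\cS_{T_j}}x_t
-\sum_{k\in\cS_{K_j}}x_k-T_j+\epsilon\Bigr)
\end{equation}
satisfies $\Er=-\epsilon s_\varphi$, and so is equivalent to $\varphi$.
\end{theorem}

\begin{proof}
Fix $\vt{x}$, and let
$d_j=\sum_{t\in\cS_{T_j}}(1-x_t)+\sum_{k\in\cS_{K_j}}x_k$ be the number of
false literals in clause $j$. Then $E=\sum_jh_j(d_j-\epsilon)$, whose minimum
over $\vt{h}$ is the sum of the negative numbers among the $d_j-\epsilon$.
As $0<\epsilon<1$, these are one copy of $-\epsilon$ for each true clause
($d_j=0$), and by strictness there are exactly $s_\varphi(\vt{x})$ true
clauses.
\end{proof}

Every formula has an SDNF: for each model, take the clause that specifies the
values of all variables. Hence every formula is equivalent to an RBM.

For an arbitrary DNF, the same proof shows that $-\Er/\epsilon$ is the number
of true clauses. Strictness is therefore also necessary for the identity
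$\Er=-\epsilon s_\varphi$.

\begin{example}
The formula $(\pr{x}\oplus\pr{y})\leftrightarrow\pr{z}$ has the models $000$,
$011$, $101$, $110$, which give four clauses. At the model $110$ the counts
$d_j$ are $2,2,2,0$, so $\Er=-\epsilon$. At the non-model $111$ they are
$3,1,1,1$, so $\Er=0$.
\end{example}

\subsection{Propositional Logic Program}

A weighted knowledge base $\Phi$ consists of formulas $\varphi_i$ with
weights $c_i\ge0$. Its weighted satisfiability is
$s_\Phi=\sum_ic_is_{\varphi_i}$.

\begin{proposition}[Tran]
For every such $\Phi$ and $0<\epsilon<1$, some RBM has
$\Er=-\epsilon s_\Phi$.
\end{proposition}

\begin{proof}
Let $E_i$ be the energy \eqref{eq:main} for an SDNF of $\varphi_i$, with its
own hidden units, and put $E=\sum_ic_iE_i$. The summands are minimised
independently, and their minima are $-\epsilon c_is_{\varphi_i}$.
\end{proof}

If a weight $c_i$ is negative, replacing $(c_i,\varphi_i)$ by
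$(-c_i,\neg\varphi_i)$ changes $s_\Phi$ only by a constant.

\section{Logical Implication and Horn Clauses}\label{sec:horn}

\subsection{Representation}

Consider the implication
\begin{equation}\label{eq:imp}
\varphi\equiv\pr{y}\leftarrow\bigwedge_{t\in\cS_T}\pr{x}_t\wedge
\bigwedge_{k\in\cS_K}\neg\pr{x}_k,
\end{equation}
where $\cS_T$ and $\cS_K$ have sizes $T$ and $K$ and partition
$\{1,\dots,n\}$. Horn clauses are the case $K=0$. Put $\ell_i=x_i$ for
$i\in\cS_T$, $\ell_i=1-x_i$ for $i\in\cS_K$, and $\ell_{n+1}=1-y$. Then
$\varphi$ is true exactly when the list $\ell_1,\dots,\ell_{n+1}$ contains a
zero.

\begin{theorem}[Tran]\label{thm:horn}
For $0<\epsilon<1$, the implication \eqref{eq:imp} is equivalent to the RBM
with energy
\begin{equation}\label{eq:horn}
E=\sum_{p=1}^{n+1}h_p(d_p-\epsilon),
\qquad d_p=\ell_p+\sum_{i<p}(1-\ell_i).
\end{equation}
It is also equivalent to an RBM with only $n=T+K$ hidden units.
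\end{theorem}

\begin{proof}
The non-negative integer $d_p$ vanishes exactly when $\ell_p$ is the first
zero of the list. Summing the negative numbers among the $d_p-\epsilon$
therefore gives $\Er=-\epsilon s_\varphi$. To remove $h_1$, replace the term
$h_1(\ell_1-\epsilon)$ by its minimum $\epsilon\ell_1-\epsilon$. This is a
visible bias plus a constant, and constants do not affect equivalence.
\end{proof}

When expanded, \eqref{eq:horn} is the energy of \cite[Theorem~2]{Tran17},
with $h_y=h_{n+1}$ and with the set written there as $\cS.\backslash p$ read
as $\{i\in\cS:i<p\}$. That is, eliminated variables stay eliminated, as they
do in the proof and the worked example of that paper. Deleting $p$ alone
would not work: for $\pr{y}\leftarrow\pr{x}_1\wedge\pr{x}_2$ it gives $\Er=0$
both at the model $(x_1,x_2,y)=(0,0,0)$ and at the non-model $(1,1,0)$.

\begin{example}
For the rule $\pr{y}\leftarrow\pr{x}_1\wedge\neg\pr{x}_2\wedge\neg\pr{x}_3$
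of \cite[Example~3]{Tran17}, the energy with three hidden units is
\begin{align*}
E={}&\epsilon x_1-\epsilon+h_2(2-x_1-x_2-\epsilon)
+h_3(2-x_1+x_2-x_3-\epsilon)\\
&+h_4(2-x_1+x_2+x_3-y-\epsilon).
\end{align*}
\end{example}

No further unit can be saved, whatever the weights. This fact is not needed
for the results above, and we know of no earlier statement of it.

\begin{theorem}\label{thm:lower}
Every RBM equivalent to \eqref{eq:imp} has at least $n$ hidden units.
\end{theorem}

\begin{proof}
In the variables $z_i=1-\ell_i$, the energy still has the form \eqref{eq:rbm}
up to a constant, and $\vt{z}=\vt{0}$ is the only non-model. Suppose there
are $m<n$ hidden units. The visible bias $\vt{a}$ and the weight vectors
$\vt{w}_1,\dots,\vt{w}_m$ are at most $n$ vectors in $\mathbb{R}^{n+1}$, so
some $\vt{v}\neq\vt{0}$ is orthogonal to all of them. After a change of sign,
$\vt{v}$ has a positive entry.

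Set $z_i=1$ where $v_i>0$ and $z_i=0$ elsewhere, and choose $\vt{h}$
minimising $E(\vt{z},\vt{h})$. Since $\vt{z}$ is a model, $(\vt{z},\vt{h})$
is a global minimum of $E$. For every visible state $\vt{u}$,
\[
E(\vt{u},\vt{h})=E(\vt{0},\vt{h})-\vt{g}\cdot\vt{u},
\qquad \vt{g}=\vt{a}+\sum_jh_j\vt{w}_j .
\]
Flipping one coordinate of $\vt{z}$ cannot lower the energy, so $g_i\ge0$
where $v_i>0$ and $g_i\le0$ elsewhere. The products $g_iv_i$ are thus
non-negative, and their sum is $\vt{g}\cdot\vt{v}=0$. Hence $g_i=0$ wherever
$z_i=1$, and $E(\vt{0},\vt{h})=E(\vt{z},\vt{h})$. The non-model $\vt{0}$ then
attains the global minimum, which contradicts equivalence.
\end{proof}

\subsection{Comparison to Earlier Proofs and to Quadratization}

\subsubsection*{Earlier Proofs}

The proofs of Theorem~\ref{thm:main} in \cite{Tran17,TG21} take three steps.
\begin{enumerate}
\item A lemma builds a higher-order network from products of literals and
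shows that its energy is $-s_\varphi$.
\item Each product is compared with a quadratic term, by evaluating both when
the clause is true and when it is false.
\item The resulting identities, which carry a factor $\epsilon$, are summed
and combined with the lemma.
\end{enumerate}
The shortest other route we know quotes \eqref{eq:fd} for the second step. It
keeps the other two steps and moves the comparison into the citation. Our
proof has no products, so there is no lemma about them and nothing to compare
the RBM with. It evaluates the minimum once. What it shares with both routes
is the use of strictness and the test for when a hidden unit's coefficient is
negative, and we claim no novelty for these.

For Theorem~\ref{thm:horn}, the proof in \cite{Tran17} splits the implication
into a conjunction and a disjunction, eliminates variables repeatedly using
distributivity and De Morgan's law, and applies the main theorem to two kinds
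of clause. A separate calculation for each sign then removes the last unit.
Here the head is treated like every other literal, and the elimination is
replaced by the fact that a list containing a zero has exactly one first
zero.

\subsubsection*{Quadratization}

Up to a constant, $-s_\varphi$ for the implication \eqref{eq:imp} is the
positive monomial $\ell_1\cdots\ell_{n+1}$. If connections between visible
units are allowed, $\lfloor n/2\rfloor$ hidden units suffice for this
monomial \cite{Ishikawa11}. If hidden units may also be connected to each
other, logarithmically many suffice \cite{BCR20}. Theorems~\ref{thm:horn}
and~\ref{thm:lower} show that with neither kind of connection the exact
number is $n$.

\section{Conclusion}\label{sec:conclusion}

Written in terms of false literals, the energy of Tran's RBM can be minimised
by inspection. This proves the representation theorem for strict DNFs without
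a higher-order network, and the theorem for implications without variable
elimination. A short argument from linear algebra shows in addition that the
encoding of an implication uses as few hidden units as possible.

\end{document}
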